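\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Hbar}{\bar{\mathbf{H}}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
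\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\hth}{\hat{\boldsymbol{\theta}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pto}{\overset{p}{\to}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Structure Recovery on Clustered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mixed directed acyclic graphs (DAGs) describe clustered data by giving each edge a fixed effect and a cluster-specific random effect. Thompson, Wand, and Baladandayuthapani proved that an $\ell_1$-penalized likelihood estimator consistently recovers the parameters and the graphs of this model. Their proof constructs a primal--dual witness and rests on a recursive identifiability argument. We prove the same theorem with neither. Identifiability follows by evaluating the log-density at a coordinate vector and then differentiating it once. False edges are excluded by a single directional derivative of the objective. This derivative vanishes at the estimator, yet it splits into three nonnegative terms, the last of which is positive if any false edge is present. No auxiliary estimator, rate of convergence, or dual certificate is needed. A separate calculation shows that the positive definiteness hypothesis of the theorem can be dropped.
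\end{abstract}

\section{Introduction}
\label{sec:introduction}

A directed acyclic graph (DAG) records which variables act directly on which others, and structure learning is the task of estimating it from data. When observations arrive in clusters, such as cells sampled from different patients, the strength of an edge may change from one cluster to the next. \citet{Thompson2026} model this situation by a \emph{mixed DAG}, in which the data $\bX^{(i)}\in\mathbb{R}^{n\times p}$ of cluster $i$ satisfy
\begin{equation}
\label{eq:sem}
\bX^{(i)}=\bX^{(i)}(\bB+\mathbf{U}^{(i)})+\beps^{(i)},\qquad i=1,\dots,m.
\end{equation}
The matrix $\bB$ holds fixed effects, and $\mathbf{U}^{(i)}$ holds random effects whose variances form a matrix $\bG$. Their main theorem says that $\ell_1$-penalized maximum likelihood, subject to acyclicity, estimates $(\bB,\bG)$ consistently and finds the zero patterns of both matrices as $m\to\infty$.

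Most of the original proof is spent on ruling out false edges. It introduces a second estimator restricted to the true support, shows that this estimator is consistent, and expands it to first order in the penalty. It then sorts the absent edges by whether they would close a cycle and verifies strict dual feasibility for those that would not, once for $\bB$ and once for $\bG$. Finally, a local strong convexity lemma transfers the conclusion to the estimator of interest.

We replace these steps by one identity. Consider the direction that equals the estimator on its false edges, and whose entries on the true edges are chosen to make it Hessian-orthogonal to those edges. The estimator can move both ways along this direction without acquiring an edge, so the objective has derivative zero there. The true parameter can move forward along the \emph{same} direction, because it then acquires exactly the estimated graph, which is acyclic. Together with the irrepresentability assumption, these two facts force the direction to be zero. We also shorten the proof of identifiability, on which the theorem depends, to an algebraic argument without recursion. Beyond elementary probability, the only result we import is the uniform law of large numbers, which the original proof also uses.

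Section~\ref{sec:related} reviews earlier work and identifies the ideas we borrow. Section~\ref{sec:mixed} defines the model and the estimator. Section~\ref{sec:statistical} states the results, and Section~\ref{sec:final} comments on their scope. Appendices~\ref{app:identifiability} and~\ref{app:consistency} contain the whole proof of the main theorem, and Appendix~\ref{app:hessian} removes one of its hypotheses.

\section{Related Work}
\label{sec:related}

Support recovery by the lasso is governed by the irrepresentable condition \citep{Zhao2006}, and it is commonly proved with the primal--dual witness method of \citet{Wainwright2009}. \citet{Rocha2009} and \citet{Lee2015} treat general convex losses, and \citet{Loh2017} extend the witness method to certain nonconvex objectives. These results do not cover an acyclicity constraint. The adaptation of the witness method in \citet[Appendix~E]{Thompson2026} is the only earlier proof for mixed DAGs that we know of.

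The closest precedent for our argument is \citet[Lemmas~6.1 and~6.2]{vandeGeer2009}. For the noiseless linear lasso, they eliminate the active coefficients from the optimality conditions, multiply by the inactive coefficients, and use the nonnegativity of a Schur complement. Our direction performs their elimination, with an averaged Hessian in place of the Gram matrix. What we add is the observation that this direction is feasible at both the estimate and the truth, which deals with acyclicity and with the boundary $\bG\geq\bzero$ at once. For parameter consistency we keep the classical argument \citep{Wald1949,Newey1994}, as do \citet{Thompson2026}.

Without random effects, identifiability under equal noise variances is due to \citet{Peters2014}. \citet{Chen2019} prove it by repeatedly finding a source through its variance and conditioning on it, and \citet[Appendix~D]{Thompson2026} take a similar route for mixed DAGs. \citet{Ghoshal2018}, and also \citet{Chen2019}, show that sinks can be recognized from the diagonal of the precision matrix. Our proof adapts this sink criterion. Since a mixed DAG is in general not Gaussian, we use the value of the log-density at a coordinate vector in place of a diagonal precision.

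\section{Mixed DAGs}
\label{sec:mixed}

\subsection{Model}

Let $\bB=(\beta_{jk})\in\mathbb{R}^{p\times p}$ and $\bG=(\gamma_{jk})\in\mathbb{R}_+^{p\times p}$ have zero diagonals and columns $\bbeta_k$ and $\bgamma_k$. We stack their off-diagonal entries into one vector $\bth$, whose coordinates we index by $q$. The graph $\cG(\bW)$ of a matrix $\bW$ contains the edge $j\to k$ when $w_{jk}\neq0$. The graph of $\bth$ is $\cG(\bB)\cup\cG(\bG)$, and $\bth$ is called \emph{acyclic} when this graph is a DAG. An acyclic $\bth$ generates a cluster $\bX$ through \eqref{eq:sem}, where the random effects $u_{jk}\sim\mathrm{N}(0,\gamma_{jk})$ and the $\mathrm{N}(0,1)$ entries of $\beps$ are all independent.

Write $\bx_k$ for the $k$th column of $\bX$, and set
\begin{equation*}
\br_k:=\bx_k-\bX\bbeta_k,\qquad
\bV_k:=\bI+\bX\diag(\bgamma_k)\bX^\top,\qquad
a_k(\bX,\bth):=\log\det\bV_k+\br_k^\top\bV_k^{-1}\br_k.
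\end{equation*}
In a topological ordering, the noise and random effects entering node $k$ are independent of the earlier columns of $\bX$. Given those columns, $\bx_k$ is therefore $\mathrm{N}(\bX\bbeta_k,\bV_k)$. Multiplying these conditional densities shows that a cluster has density
\begin{equation}
\label{eq:density}
f_{\bth}(\bX)=(2\pi)^{-np/2}\exp\{-a(\bX,\bth)/2\},\qquad a:=a_1+\dots+a_p.
\end{equation}

\subsection{Objective Function}

Let $K$ be the box of all $\bth$ with $|\beta_{jk}|\leq M_{\bB}$ and $0\leq\gamma_{jk}\leq M_{\bG}$, and let $\cF$ be the set of acyclic points of $K$. The set $\cF$ is compact, being a union of closed boxes, one for each DAG. The estimator $\hth=(\hat{\bB},\hat{\bG})$ is any measurable minimizer over $\cF$ of
\begin{equation*}
F_m(\bth):=\ell_m(\bth)+\lambda_1\|\bB\|_1+\lambda_2\|\bG\|_1,\qquad
\ell_m(\bth):=\frac1m\sum_{i=1}^m a(\bX^{(i)},\bth),
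\end{equation*}
where $\|\cdot\|_1$ is the entrywise $\ell_1$-norm.

\section{Statistical Properties}
\label{sec:statistical}

\subsection{Setup}

The dimension $p$ and the cluster size $n\geq1$ are fixed while $m\to\infty$. The clusters are iid from an acyclic parameter $\bth_0=(\bB_0,\bG_0)$ whose entries satisfy $|\beta_{jk,0}|<M_{\bB}$ and $\gamma_{jk,0}<M_{\bG}$. The true support, the population loss, and its Hessian at the truth are
\begin{equation*}
\cS:=\{q:\theta_{q,0}\neq0\},\qquad L(\bth):=\E[a(\bX^{(1)},\bth)],\qquad\bH:=\nabla^2L(\bth_0).
\end{equation*}
Derivatives on the boundary of $K$ are one-sided, and Lemma~\ref{lemma:limits} shows that they exist. Index sets used as subscripts denote subvectors and submatrices, and $\sign(0)=0$.

\subsection{Assumptions}

We use the two assumptions of \citet[Section~5.2]{Thompson2026}, written in the present notation.

\begin{assumption}
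\label{asmp:penalty}
For $r=1,2$, we have $\lambda_r\to0$ and $\sqrt m\lambda_r\to\infty$. Also, $\lambda_2/\lambda_1\to\kappa\in(0,\infty)$.
\end{assumption}

Relative to $\lambda_1$, the limiting penalty weight is thus $w_q:=1$ for a coordinate of $\bB$ and $w_q:=\kappa$ for a coordinate of $\bG$. Define
\begin{equation*}
\mathbf{s}:=\bigl(w_q\sign(\theta_{q,0})\bigr)_{q\in\cS},\qquad
\rho_q:=\bH_{q\cS}\bH_{\cS\cS}^{-1}\mathbf{s}\quad(q\notin\cS).
\end{equation*}

\begin{assumption}
\label{asmp:hessian}
The matrix $\bH$ is positive definite. For some $\eta\in(0,1)$ and every $q\notin\cS$, we have $|\rho_q|\leq1-\eta$ if $q$ is a coordinate of $\bB$, and $\rho_q\leq\kappa(1-\eta)$ if $q$ is a coordinate of $\bG$.
\end{assumption}

Variances are nonnegative, so the two irrepresentability inequalities combine into one:
\begin{equation}
\label{eq:irrep}
\rho_q\theta_q\leq(1-\eta)w_q|\theta_q|\qquad\text{for all }\bth\in K\text{ and }q\notin\cS.
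\end{equation}

\subsection{Results}

The two theorems below are those of \citet[Section~5.3]{Thompson2026}. The first is an ingredient of the second, so we prove it as well.

\begin{theorem}
\label{thrm:identifiability}
Two acyclic parameters that give a cluster the same distribution are equal.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:identifiability}.
\end{proof}

The proof looks only at the nodes where the two parameters disagree, and it finds a contradiction at a sink among those nodes. We can now state the main theorem.

\begin{theorem}
\label{thrm:consistency}
Under Assumptions~\ref{asmp:penalty} and~\ref{asmp:hessian}, as $m\to\infty$,
\begin{equation*}
\|(\hat{\bB},\hat{\bG})-(\bB_0,\bG_0)\|_F\pto0
\qquad\text{and}\qquad
\Pr\bigl(\cG(\hat{\bB})=\cG(\bB_0),\ \cG(\hat{\bG})=\cG(\bG_0)\bigr)\to1.
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:consistency}.
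\end{proof}

Theorem~\ref{thrm:consistency} differs from the usual lasso results in that $\bth_0$ need not be a stationary point of $L$. For example, if the true graph is the single edge $1\to2$, then $\partial L(\bth_0)/\partial\beta_{21}=-2n\beta_{12,0}$. Our proof never examines individual coordinates of $\nabla L(\bth_0)$. It needs only the sign of one directional derivative, and that sign follows from the minimality of $\bth_0$ over $\cF$.

The last result is a supplement and plays no part in the proofs above.

\begin{proposition}
\label{prop:hessian}
Let $\cA\supseteq\cS$ be a set of coordinates whose edges form a DAG. Then $\bH_{\cA\cA}$ is positive definite, whether or not Assumption~\ref{asmp:hessian} holds. Consequently, Theorem~\ref{thrm:consistency} remains true when positive definiteness of $\bH$ is deleted from Assumption~\ref{asmp:hessian}.
\end{proposition}
\begin{proof}
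See Appendix~\ref{app:hessian}.
\end{proof}

\section{Final Remarks}
\label{sec:final}

Once the mixed DAG estimator is known to be consistent, structure recovery follows from its stationarity in one direction. The only property of acyclicity used in that step is that it depends on the parameter through its zero pattern, so the step applies unchanged to other constraints on the graph, such as bounds on in-degrees. Like the original theorem, our result concerns a global minimizer, a fixed number of nodes, and unit noise variances. It does not assert that a first-order algorithm finds that minimizer.

\appendix

\section{Proof of Theorem~\ref{thrm:identifiability}}
\label{app:identifiability}

\begin{proof}
Let $\bth$ and $\bth'$ give the same distribution, and use primes for quantities belonging to $\bth'$. The densities \eqref{eq:density} are continuous, so $a(\bX,\bth)=a(\bX,\bth')$ for every $\bX$. Take $\bX$ with first row $\by^\top$ and all other rows zero. Then $a_k$ becomes
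\begin{equation*}
a_k(\by)=\log v_k(\by)+\frac{(y_k-\by^\top\bbeta_k)^2}{v_k(\by)},\qquad v_k(\by):=1+\sum_{j}\gamma_{jk}y_j^2.
\end{equation*}
Suppose that $D:=\{k:(\bbeta_k,\bgamma_k)\neq(\bbeta_k',\bgamma_k')\}$ is nonempty. The terms with $k\notin D$ cancel, leaving
\begin{equation}
\label{eq:cancel}
\sum_{k\in D}a_k(\by)=\sum_{k\in D}a_k'(\by)\qquad\text{for all }\by\in\mathbb{R}^p.
\end{equation}
For $j\in D$, the value of the left side at the $j$th coordinate vector is
\begin{equation*}
1+\sum_{k\in D\setminus\{j\}}\left\{\log(1+\gamma_{jk})+\frac{\beta_{jk}^2}{1+\gamma_{jk}}\right\},
\end{equation*}
which equals one exactly when $j$ has no child in $D$. By acyclicity, some $j\in D$ has no child in $D$ under $\bth$. By \eqref{eq:cancel}, it has none under $\bth'$ either. On each side of \eqref{eq:cancel}, only the term $k=j$ then involves $y_j$. Since the diagonals vanish, $v_j(\by)$ and $\by^\top\bbeta_j$ are free of $y_j$, and differentiating in $y_j$ gives
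\begin{equation*}
\frac{y_j-\by^\top\bbeta_j}{v_j(\by)}=\frac{y_j-\by^\top\bbeta_j'}{v_j'(\by)}\qquad\text{for all }\by\in\mathbb{R}^p.
\end{equation*}
Both sides are affine in $y_j$. Their slopes give $\bgamma_j=\bgamma_j'$, and their intercepts then give $\bbeta_j=\bbeta_j'$. This contradicts $j\in D$.
\end{proof}

\section{Proof of Theorem~\ref{thrm:consistency}}
\label{app:consistency}

We use the uniform law of large numbers in the following form \citep[Lemma~2.4]{Newey1994}. Let $Z_1,Z_2,\dots$ be iid, and let $\phi(z,\bth)$ be measurable in $z$ and continuous in $\bth$ on a compact set, with $\E\sup_{\bth}|\phi(Z_1,\bth)|<\infty$. Then $m^{-1}\sum_{i\leq m}\phi(Z_i,\bth)\pto\E\phi(Z_1,\bth)$ uniformly in $\bth$. One routine lemma, which parallels the uniform convergence lemma of \citet{Thompson2026}, collects the limits we need.

\begin{lemma}
\label{lemma:limits}
The function $L$ is twice continuously differentiable on $K$, and its derivatives may be taken under the expectation. Uniformly on $K$, we have $\ell_m\pto L$ and $\nabla^2\ell_m\pto\nabla^2L$. Moreover,
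\begin{equation*}
\bxi:=\nabla\ell_m(\bth_0)-\nabla L(\bth_0)=O_p(m^{-1/2}).
\end{equation*}
\end{lemma}

\begin{proof}
On $K$ we have $\bV_k\succeq\bI$, so $0\leq\log\det\bV_k\leq\tr\bV_k$ and the entries of $\bV_k^{-1}$ lie in $[-1,1]$. The derivatives of $\log\det\bV_k$ and $\bV_k^{-1}$ in $\gamma_{jk}$ are $\bx_j^\top\bV_k^{-1}\bx_j$ and $-\bV_k^{-1}\bx_j\bx_j^\top\bV_k^{-1}$. Hence $a$ and its first two derivatives are bounded, uniformly on $K$, by a polynomial in $\|\bX\|_F$. This bound has all moments: the matrix $\bW=\bB_0+\mathbf{U}$ is nilpotent, so $\bX=\beps(\bI+\bW+\dots+\bW^{p-1})$ is a polynomial in Gaussian variables. The three claims follow from dominated convergence, the uniform law of large numbers, and Chebyshev's inequality, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:consistency}]
We take the two claims in order.

\medskip
\noindent\textbf{Part 1: Parameter estimation.}
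For $\bth\in\cF$, the difference $L(\bth)-L(\bth_0)$ is twice the Kullback--Leibler divergence $\mathrm{KL}(f_{\bth_0}\,\|\,f_{\bth})$. By Theorem~\ref{thrm:identifiability}, $\bth_0$ is therefore the only minimizer of $L$ over $\cF$. Since $F_m(\hth)\leq F_m(\bth_0)$ and the penalty tends to zero uniformly on $K$, Lemma~\ref{lemma:limits} gives
\begin{equation*}
0\leq L(\hth)-L(\bth_0)\leq2\sup_{\cF}|F_m-L|\pto0.
\end{equation*}
By continuity and compactness, $L-L(\bth_0)$ is bounded away from zero on $\cF$ outside any neighborhood of $\bth_0$. Hence $\hth\pto\bth_0$.

\medskip
\noindent\textbf{Part 2: Structure recovery.}
The segment from $\bth_0$ to $\hth$ lies in $K$, and integrating along it gives
\begin{equation}
\label{eq:gradient}
\nabla\ell_m(\hth)=\nabla L(\bth_0)+\bxi+\Hbar(\hth-\bth_0),\qquad
\Hbar:=\int_0^1\nabla^2\ell_m\bigl(\bth_0+t(\hth-\bth_0)\bigr)\,dt.
\end{equation}
Lemma~\ref{lemma:limits} and Part~1 show that $\Hbar\pto\bH$. So, with probability tending to one, $\Hbar$ is positive definite, $\hth$ has the same signs as $\bth_0$ on $\cS$, and $\hth$ satisfies the bounds $M_{\bB}$ and $M_{\bG}$ strictly. We work on this event, where it remains to show that $\hth_{\cS^c}=\bzero$.

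Define a direction $\bd$ by
\begin{equation*}
\bd_{\cS^c}:=\hth_{\cS^c},\qquad\bd_{\cS}:=-\Hbar_{\cS\cS}^{-1}\Hbar_{\cS\cS^c}\hth_{\cS^c}.
\end{equation*}
The vector $\Hbar\bd$ vanishes on $\cS$, and $\hth-\bth_0$ agrees with $\bd$ off $\cS$. Hence $\bd^\top\Hbar(\hth-\bth_0)=\bd^\top\Hbar\bd$.

For all small $t>0$, the points $\hth\pm t\bd$ and $\bth_0+t\bd$ have the same sign vector as $\hth$. Indeed, on $\cS$ they are small perturbations of nonzero entries with the correct signs, and off $\cS$ they equal $(1\pm t)\hth_{\cS^c}$ and $t\hth_{\cS^c}$. They thus have the same graph as $\hth$, have nonnegative variances, and obey the box bounds, so all three lie in $\cF$.

Let $z_q:=\lambda_1\sign(\hat\theta_q)$ for coordinates of $\bB$ and $z_q:=\lambda_2\sign(\hat\theta_q)$ for coordinates of $\bG$. At points $\bth$ with the sign vector of $\hth$, the penalty is the linear function $\bz^\top\bth$. Therefore $t\mapsto F_m(\hth+t\bd)$ is differentiable at $t=0$, where it has a local minimum. Setting $\bg:=(\bz+\bxi)/\lambda_1$ and using \eqref{eq:gradient}, we obtain
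\begin{equation}
\label{eq:identity}
0=\{\nabla\ell_m(\hth)+\bz\}^\top\bd=\nabla L(\bth_0)^\top\bd+\bd^\top\Hbar\bd+\lambda_1\bg^\top\bd.
\end{equation}
The first term on the right is nonnegative, because $\bth_0$ minimizes $L$ over $\cF$ and $\bth_0+t\bd\in\cF$ for small $t>0$. The second is nonnegative because $\Hbar$ is positive definite. Hence $\bg^\top\bd\leq0$.

By Assumption~\ref{asmp:penalty} and Lemma~\ref{lemma:limits}, $g_q=w_q\sign(\hat\theta_q)+o_p(1)$ for every $q$. In particular, $\bg_{\cS}\pto\mathbf{s}$, and so $\Hbar_{q\cS}\Hbar_{\cS\cS}^{-1}\bg_{\cS}\pto\rho_q$ for $q\notin\cS$. The definition of $\bd$ and inequality \eqref{eq:irrep} now give
\begin{align*}
0\geq\bg^\top\bd
&=\sum_{q\notin\cS}\hat\theta_q\bigl(g_q-\Hbar_{q\cS}\Hbar_{\cS\cS}^{-1}\bg_{\cS}\bigr)\\
&=\sum_{q\notin\cS}\bigl\{w_q|\hat\theta_q|-\rho_q\hat\theta_q+o_p(1)\,\hat\theta_q\bigr\}
\geq\bigl\{\eta\min(1,\kappa)-o_p(1)\bigr\}\|\hth_{\cS^c}\|_1.
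\end{align*}
The last factor in braces is positive with probability tending to one, and then $\hth_{\cS^c}=\bzero$. Thus $\Pr\{\sign(\hth)=\sign(\bth_0)\}\to1$, which gives the recovery of both graphs.
\end{proof}

\section{Proof of Proposition~\ref{prop:hessian}}
\label{app:hessian}

\begin{proof}
Let $\bdelta$ be a direction supported on $\cA$, and write $\mathbf{b}_k$ and $\mathbf{c}_k$ for its parts corresponding to $\bbeta_k$ and $\bgamma_k$. With $\br_k$ and $\bV_k$ evaluated at $\bth_0$, put
\begin{equation*}
\bzeta_k:=\bV_k^{-1/2}\br_k,\qquad
\bmu_k:=\bV_k^{-1/2}\bX\mathbf{b}_k,\qquad
\bM_k:=\bV_k^{-1/2}\bX\diag(\mathbf{c}_k)\bX^\top\bV_k^{-1/2}.
\end{equation*}
For fixed $\bX$, the formula defining $a_k$ is smooth on an open neighborhood of $\bth_0$, and for small $|t|$,
\begin{equation*}
a_k(\bX,\bth_0+t\bdelta)=\log\det\bV_k+\log\det(\bI+t\bM_k)+(\bzeta_k-t\bmu_k)^\top(\bI+t\bM_k)^{-1}(\bzeta_k-t\bmu_k).
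\end{equation*}
The second derivative at $t=0$ is $2\|\bmu_k+\bM_k\bzeta_k\|_2^2-\|\bM_k\|_F^2$. Take a topological ordering for the edges of $\cA$, which is also one for the true graph. Then $\bmu_k$ and $\bM_k$ are functions of the columns preceding $k$, and $\bzeta_k$ is $\mathrm{N}(\bzero,\bI)$ given those columns. Taking expectations yields
\begin{equation*}
\bdelta^\top\bH\bdelta=\sum_{k=1}^p\E\bigl[2\|\bmu_k\|_2^2+\|\bM_k\|_F^2\bigr].
\end{equation*}
If this is zero, then $\bX\mathbf{b}_k=\bzero$ and $\bX\diag(\mathbf{c}_k)\bX^\top=\bzero$ almost surely for every $k$. The density \eqref{eq:density} is positive, so these polynomial identities hold for all $\bX$, which forces $\bdelta=\bzero$. Hence $\bH_{\cA\cA}$ is positive definite. In particular, $\bH_{\cS\cS}$ is invertible and the $\rho_q$ are well defined.

In Appendix~\ref{app:consistency}, positive definiteness served only to invert $\Hbar_{\cS\cS}$ and to obtain $\bd^\top\Hbar\bd\geq0$. On the event used there, the support of $\hth$ is one of the finitely many sets $\cA$ above, and it contains the support of $\bd$. With probability tending to one, all the matrices $\Hbar_{\cA\cA}$ are positive definite, so both steps remain valid.
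\end{proof}

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2019)]{Chen2019}
W.~Chen, M.~Drton, and Y.~S. Wang.
On causal discovery with an equal-variance assumption.
\emph{Biometrika}, 106(4):973--980, 2019.

\bibitem[Ghoshal and Honorio(2018)]{Ghoshal2018}
A.~Ghoshal and J.~Honorio.
Learning linear structural equation models in polynomial time and sample complexity.
In \emph{International Conference on Artificial Intelligence and Statistics}, PMLR 84:1466--1475, 2018.

\bibitem[Lee et~al.(2015)]{Lee2015}
J.~D. Lee, Y.~Sun, and J.~E. Taylor.
On model selection consistency of regularized M-estimators.
\emph{Electronic Journal of Statistics}, 9(1):608--642, 2015.

\bibitem[Loh and Wainwright(2017)]{Loh2017}
P.-L. Loh and M.~J. Wainwright.
Support recovery without incoherence: A case for nonconvex regularization.
\emph{Annals of Statistics}, 45(6):2455--2482, 2017.

\bibitem[Newey and McFadden(1994)]{Newey1994}
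W.~K. Newey and D.~McFadden.
Large sample estimation and hypothesis testing.
In \emph{Handbook of Econometrics}, volume~4, pages 2111--2245. Elsevier, 1994.

\bibitem[Peters and B\"uhlmann(2014)]{Peters2014}
J.~Peters and P.~B\"uhlmann.
Identifiability of Gaussian structural equation models with equal error variances.
\emph{Biometrika}, 101(1):219--228, 2014.

\bibitem[Rocha et~al.(2009)]{Rocha2009}
G.~V. Rocha, X.~Wang, and B.~Yu.
Asymptotic distribution and sparsistency for $\ell_1$-penalized parametric M-estimators with applications to linear SVM and logistic regression.
arXiv:0908.1940, 2009.

\bibitem[Thompson et~al.(2026)]{Thompson2026}
R.~Thompson, M.~P. Wand, and V.~Baladandayuthapani.
Structure learning on clustered data.
arXiv:2607.08238, 2026.

\bibitem[van~de Geer and B\"uhlmann(2009)]{vandeGeer2009}
S.~A. van~de Geer and P.~B\"uhlmann.
On the conditions used to prove oracle results for the Lasso.
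\emph{Electronic Journal of Statistics}, 3:1360--1392, 2009.

\bibitem[Wainwright(2009)]{Wainwright2009}
M.~J. Wainwright.
Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Transactions on Information Theory}, 55(5):2183--2202, 2009.

\bibitem[Wald(1949)]{Wald1949}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20(4):595--601, 1949.

\bibitem[Zhao and Yu(2006)]{Zhao2006}
P.~Zhao and B.~Yu.
On model selection consistency of Lasso.
\emph{Journal of Machine Learning Research}, 7:2541--2563, 2006.

\end{thebibliography}

\end{document}
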